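# Non-overlapping Networks with Monotone Activations: Learnable at Logarithmic Depth, Hard at Large Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a non-overlapping network, every input and every hidden unit feeds a single neuron. Even for this model, efficient learning guarantees are confined to few layers, Boolean gates, or Gaussian inputs with further restrictions. We show that a network on a known tree with $n$ inputs and depth $L$ can be learned from noisy random examples in time $\mathrm{poly}(n,2^L,1/\epsilon)$. The result holds for every product distribution, arbitrary real weights, and unknown monotone activations. In particular, it is polynomial for single-channel non-overlapping convolutional networks. We then show that the dependence on depth cannot be removed. Statistical query algorithms have complexity $n^{\Omega(2^d)}$ at depth $O(\log^d n)$. At unrestricted depth they have complexity $2^{2^{\Omega(\sqrt{\log n})}}$, even for the sign of a leaky-ReLU network on uniform bits.

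## 1 Introduction

The success of deep learning is often attributed to hierarchy: a complicated target is assembled from simple functions, each acting on a separate part of the input. Such targets can be approximated and estimated without the curse of dimensionality (Horowitz and Mammen, 2007; Poggio et al., 2017; Schmidt-Hieber, 2020). The estimators, however, solve nonconvex problems, and much less is known about learning in polynomial time.

One group of results concerns convolutional networks with non-overlapping patches. Brutzkus and Globerson (2017) and Du et al. (2018) analyze gradient descent with one hidden layer and Gaussian inputs, and the latter leave general input distributions open. Goel et al. (2018) and Du and Goel (2018) allow symmetric distributions and some overlap, still with one hidden layer. Oymak and Soltanolkotabi (2018) estimate the kernels of a deep network, assuming Gaussian inputs, smooth activations and diffuse kernels. Their error bound contains a term of order depth$/\sqrt{\text{kernel size}}$, which does not vanish with more data.

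A second group concerns read-once Boolean formulas. Schapire (1994) learns AND/OR/NOT formulas of any depth under any product distribution. Goldman et al. (1993) treat majority formulas of logarithmic depth, and Hancock et al. (1994) treat threshold gates using membership queries. Malach and Shalev-Shwartz (2019) learn Boolean circuits on a full binary tree under a local correlation assumption. In all of these models a subtree transmits only one bit.

We study a model that contains both kinds of neurons. It is a tree whose internal nodes compute

$$g_v=\varphi_v\Big(\sum_{c\text{ child of }v}w_c\,g_c\Big), \tag{1}$$

where the weights are arbitrary real numbers and each $\varphi_v$ is an unknown monotone function. We ask:

<p align="center"><em>Does the absence of overlap make a deep network efficiently learnable?</em></p>

The answer depends on the depth. At depth $O(\log n)$ it is yes, under every product distribution, with no assumption of smoothness, margin, weight sharing or nondegeneracy. At depth $(\log n)^{\omega(1)}$ it is no for statistical query algorithms. At unrestricted depth such algorithms need more than quasi-polynomial time, so Schapire's theorem has no statistical query counterpart for leaky ReLU. To our knowledge, both the positive and the negative answer are new.

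The two regimes have a common explanation. The upper layers respond monotonically to each subtree, so the conditional mean of the label given a subtree retains everything relevant about it. We learn these means from the bottom up, and errors at most double at each merge. The hard networks exploit this growth. They start from an exponentially weak signal and amplify it by steps that have no effect on the mean.

**Notations:** For $A\subseteq[n]$, $x_A$ denotes the coordinates of $x$ in $A$. Norms $\|\cdot\|_1,\|\cdot\|_2$ and inner products of functions are taken under the input distribution. Logarithms are in base 2, and $\mathrm{sign}(0)=0$. For $F:\{\pm1\}^N\to\{\pm1\}$ with Fourier coefficients $\hat F(S)$, we write $\mathrm{Stab}_F(\rho)=\sum_S\hat F(S)^2\rho^{|S|}$. We call $F$ balanced if $\hat F(\emptyset)=0$.

## 2 Model and Algorithm

**Model.** A network is a rooted tree with leaves $1,\dots,n$, where leaf $i$ outputs $x_i\in\mathbb R$. Each internal node, or gate, is one of the following:

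- a neuron (1), with any bias absorbed into $\varphi_v$;
- a pooling unit $\varphi_v(\max_c w_cg_c)$;
- an arbitrary function of two children that is monotone in each argument.

Monotone means nondecreasing or nonincreasing, with a direction that does not depend on the other argument. The depth $L$ is the largest number of gates on a path from the root to a leaf. We write $S_v$ for the set of leaves below $v$.

The root computes a measurable function $f$ with values in $[0,1]$. We observe independent examples $(x,y)$ with $y\in[0,1]$ and $\mathbb E[y\mid x]=f(x)$. The error of a hypothesis $h$ is $\|h-f\|_1$. Clipping or thresholding an unbounded output keeps a network in the class.

Our lower bounds concern statistical query (SQ) algorithms (Kearns, 1998). Such an algorithm adaptively submits $Q$ functions $\chi(x,y)\in[-1,1]$, and receives each expectation up to an adversarial error of at most $\tau$. Its complexity is $Q/\tau^2$.

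With unknown activations, the learner needs to know the tree, already at depth two.

**Proposition 1.** *Let $n$ be even and $x$ uniform on $\{0,1\}^n$. There is a distribution over Boolean-valued networks of depth at most two on which an SQ algorithm that is not given the tree attains error at most $1/(4n+4)$ with probability at most $2^{-n}\big(Q/\tau^2+4(n+1)^2\big)$.*

The proof is in Appendix B.1. We therefore adopt the following assumption.

**Assumption 2.** *The learner knows the tree, and $x_1,\dots,x_n$ are independent. Their distributions, the weights and the gate functions are unknown.*

**Bottom-up Regression.** We first make the tree binary. By Kraft's inequality, the children of a gate $v$ can be placed at the leaves of a binary tree in which child $c$ has depth at most $\lceil\log(|S_v|/|S_c|)\rceil$. We do this at every gate and suppress nodes with one child. The resulting tree $\mathcal B$ has $2n-1$ nodes and, by telescoping, depth at most $L+\log n$. We identify each node with its set of leaves.

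Fix an integer $K$. For every node $A$ of $\mathcal B$, children first, we construct $h_A(x_A)\in\{0,1/K,\dots,1\}$.

1. If $A=\{i\}$, draw $K$ samples of $x_i$. These points and the open intervals they delimit partition $\mathbb R$. Let $\kappa_A(x_i)$ be the cell containing $x_i$.
2. If $A$ has children $B$ and $C$, let $\kappa_A=(h_B,h_C)$.
3. Draw $4K^4$ fresh examples. On each cell of $\kappa_A$, let $h_A$ be the average label, rounded to the nearest multiple of $1/K$. Use $0$ on empty cells.

The output is $h=h_{[n]}$. It is a tree of lookup tables, and the algorithm never estimates a weight.

## 3 Complexity Analysis

The following theorem summarizes the two regimes.

**Theorem 3 (Main Results).** *Suppose Assumption 2 holds.*

***Regime I: Learning at logarithmic depth*** *(Theorem 5). Bottom-up regression attains expected error $\epsilon$ in time $\mathrm{poly}(n,2^L,1/\epsilon)$.*

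***Regime II: Hardness at large depth*** *(Theorem 9). Let the inputs be uniform bits and the labels noiseless and Boolean. There is an absolute constant $c>0$ such that, for large $n$, an SQ algorithm that attains error $0.4$ with probability $1/2$ needs*

- *$Q/\tau^2\ge n^{c2^d}$ for networks of depth $O_d(\log^d n)$, for each fixed integer $d\ge1$;*
- *$Q/\tau^2\ge 2^{2^{c\sqrt{\log n}}}$ for signs of networks with at most $n$ neurons, all using $\sigma(t)=\max(t,t/2)$ with biases.*

A single-channel non-overlapping convolutional network whose kernels have size at least two satisfies $2^L\le n$. Regime I therefore learns every such network with bounded output in time $\mathrm{poly}(n,1/\epsilon)$.

Our analysis rests on the following notion. Let $\mu_A=\mathbb E[f\mid x_A]$, and write $f(a,u)$ for the value of $f$ when $x_A=a$ and the other coordinates equal $u$.

**Definition 4 (Ordered Set).** *A set $A\subseteq[n]$ is ordered if, for all $a,a'$, the function $u\mapsto f(a,u)-f(a',u)$ is everywhere nonnegative or everywhere nonpositive.*

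For an ordered set, independence gives

$$\mathbb E_u|f(a,u)-f(a',u)|=|\mu_A(a)-\mu_A(a')|. \tag{2}$$

For prefixes of a halfspace, this property underlies the monotone branching programs of Meka and Zuckerman (2013) and the membership query algorithm of Gopalan et al. (2012). We use it with random examples only.

### 3.1 Regime I: Learning at Logarithmic Depth

**Theorem 5.** *For $K=\lceil 8n^22^L/\epsilon\rceil$, bottom-up regression satisfies $\mathbb E\|h-f\|_1\le\epsilon$. It uses $O(nK^4)$ examples and $O(n^2K^4\log K)$ arithmetic operations and comparisons. For Boolean inputs, it can be run with $O(nK^2)$ statistical queries of tolerance $1/(12K^3)$.*

*Proof Sketch.* The complete proof is in Appendix B.2. First, identity (2) is available at every node.

**Lemma 6.** *Every node of $\mathcal B$ is ordered, and each $\mu_{\{i\}}$ is a monotone function of $x_i$.*

The main step is that accurate means for two blocks determine an accurate mean for their union. This holds however steep or discontinuous the gates are.

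**Lemma 7.** *Let $B,C$ be disjoint ordered sets, and let $h_B(x_B)$ and $h_C(x_C)$ take finitely many values. Then*

$$\big\|\mathbb E[f\mid h_B,h_C]-\mu_{B\cup C}\big\|_1\le2\|h_B-\mu_B\|_1+2\|h_C-\mu_C\|_1 .$$

The remaining errors come from sampling and discretization.

**Lemma 8.** *Every node satisfies $\mathbb E\|h_A-\mathbb E[f\mid\kappa_A]\|_1\le2/K$. Every leaf also satisfies $\mathbb E\|\mathbb E[f\mid\kappa_A]-\mu_A\|_1\le2/K$.*

Thus each node introduces error at most $4/K$, which is doubled at most $L+\log n$ times on its way to the root. ∎

### 3.2 Regime II: Hardness at Large Depth

From here on, Boolean outputs are encoded as $\pm1$. Error at most $\epsilon$ on the original scale then means $\langle h,f\rangle\ge1-2\epsilon$, for $h$ with values in $[-1,1]$.

**Theorem 9.** *Let $d\ge1$ and $m\ge2$ be integers, $q=2^m$, and $N=(10m2^d+6)^d$. There is a tree of neurons with fixed weights, depth $O(N)$ and $(Nq)^{O(1)}$ nodes, and a distribution over nondecreasing activations giving Boolean outputs, with the following property. On uniform input bits, every SQ algorithm attains error $0.4$ with probability at most*

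$$(Q/\tau^2+100)\,q^{-2^{d-1}} .$$

*The same Boolean functions are signs of leaky-ReLU networks on one common tree with $(Nq)^{O(1)}$ nodes. All implied constants are absolute.*

*Proof Sketch.* The complete proof is in Appendix B.3. We work with a subclass of monotone branching programs that is closed under composition.

**Definition 10 (Separated Program).** *A program of length $N$ has finite, totally ordered state sets $Z_0,\dots,Z_N$, with $|Z_0|=1$ and $Z_N=\{-1<1\}$. It reads bits $\beta_1,\dots,\beta_N\in\{\pm1\}$, updates $z_t=M_t(z_{t-1},\beta_t)$, and outputs $z_N$. Its width is $\max_t|Z_t|$. It is separated if*

$$z<z'\ \Longrightarrow\ M_t(z,\beta)\le M_t(z',\beta')\qquad\text{for all }t,\beta,\beta'.$$

The first bit that affects the output of such a program is necessarily correlated with it. Nevertheless, all correlations with single bits can be exponentially small.

**Lemma 11.** *For every $k\ge1$, a separated program of length $5k+1$ and width at most $6$ computes a balanced function $G$ with $\sum_t\hat G(\{t\})^2\le(3/4)^k$.*

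**Lemma 12.** *Suppose separated programs compute $G$ and $F$. Then a separated program computes $G(F,\dots,F)$ on consecutive disjoint blocks. The lengths multiply, and the width is at most the product of the widths.*

Each composition with $G$ essentially squares the noise stability. After $d$ compositions we obtain a function $F$ of $N$ bits with $\mathrm{Stab}_F(1/q)\le q^{-2^{d-1}}$.

We next hide the inputs of $F$. Divide $Nm$ input bits into blocks, read as integers $u_1,\dots,u_N\in\{0,\dots,q-1\}$. Put $U_t=u_1+\dots+u_t$ and $v_t=U_t\bmod q$. For independent uniformly random tables $s_t:\{0,\dots,q-1\}\to\{\pm1\}$, define

$$F_s=F\big(s_1(v_1),\dots,s_N(v_N)\big),\qquad a=\mathrm{sign}\big(U_N-N(q-1)/2\big),\qquad b=1-a^2 .$$

The Boolean function $a+bF_s$ thresholds $U_N$ and breaks ties by $F_s$.

**Lemma 13.** *Suppose a separated program of even length $N$ computes $F$. Then $a+bF_s$ is computed by a chain of $N$ neurons with nondecreasing activations, whose tree and weights do not depend on $s$. Moreover, $\mathbb Ea=0$ and $\mathbb Eb\ge1/(Nq)$.*

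Ties are rare, so we amplify their effect. Let $f_s$ be the recursive majority-of-three of $3^\ell$ copies of this chain, with disjoint inputs and independent tables.

**Lemma 14.** *Suppose also that $F$ is balanced and $\mathrm{Stab}_F(1/q)\le\lambda\le1$. For some $\ell=O(\log(Nq))$, there is a function $f_0$ with values in $[-1,1]$ such that $\|f_0\|_1\le0.1$ and*

$$\mathbb E_s\langle\psi,f_s-f_0\rangle^2\le\lambda\|\psi\|_2^2\qquad\text{for every }\psi. \tag{3}$$

By (3), an oracle can answer queries as if the labels had conditional mean $f_0$, which reveals nothing about $s$. Finally, we replace the activations by leaky ReLUs.

**Lemma 15.** *If the program for $F$ has width $D$, then the functions $f_s$ are signs of leaky-ReLU networks on a common tree with $(NqD)^{O(1)}$ nodes.* ∎

## 4 Discussions

**The Remaining Gap.** We do not determine the complexity at a fixed polylogarithmic depth such as $\log^2n$. Our lower bounds apply to SQ algorithms, and we do not prove hardness for all algorithms. The obstacle is not statistical, since the hard family has only polynomially many unknown bits. Lemma 15 uses the invertibility of leaky ReLU, and plain ReLU at unrestricted depth remains open.

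**Prediction and Recovery.** Theorem 5 learns the function. It does not recover the weights, which need not be identifiable in this generality, and it makes no claim about gradient descent. Its polynomial sample size is also much larger than that of Oymak and Soltanolkotabi (2018) in their setting.

**Related Work.** Unknown monotone links can be learned efficiently in generalized additive and single-index models (Kalai, 2004; Kakade et al., 2011). Goel and Klivans (2019) learn networks with two nonlinear layers. These results allow dependent inputs, but need Lipschitz conditions and have bounded depth. Known lower bounds for shallow ReLU networks, such as Chen et al. (2022), rely on hidden units that share inputs.

**Origins of the Techniques.** Hiding a hard function on a middle slice and amplifying by a noise-sensitive monotone function follows O'Donnell (2004), Dachman-Soled et al. (2009) and Feldman et al. (2011). Their hard circuits are not read-once. The noise sensitivity of coalescing walks was studied by Tsirelson (2004), and Lemma 11 designs such a walk with exact cancellations. Lemma 15 is a quantitative form of the fact that width-one leaky-ReLU networks approximate monotone functions (Duan et al., 2022).

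## References

- Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Brutzkus, A. and Globerson, A. (2017). Globally optimal gradient descent for a ConvNet with Gaussian inputs. *ICML*.
- Chen, S., Gollakota, A., Klivans, A. and Meka, R. (2022). Hardness of noise-free learning for two-hidden-layer neural networks. *NeurIPS*.
- Dachman-Soled, D., Lee, H., Malkin, T., Servedio, R., Wan, A. and Wee, H. (2009). Optimal cryptographic hardness of learning monotone functions. *Theory of Computing*.
- Du, S. and Goel, S. (2018). Improved learning of one-hidden-layer convolutional neural networks with overlaps. arXiv:1805.07798.
- Du, S., Lee, J., Tian, Y., Póczos, B. and Singh, A. (2018). Gradient descent learns one-hidden-layer CNN: Don't be afraid of spurious local minima. *ICML*.
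- Duan, Y., Li, L., Ji, G. and Cai, Y. (2022). Vanilla feedforward neural networks as a discretization of dynamical systems. arXiv preprint.
- Feldman, V., Lee, H. and Servedio, R. (2011). Lower bounds and hardness amplification for learning shallow monotone formulas. *COLT*.
- Goel, S. and Klivans, A. (2019). Learning neural networks with two nonlinear layers in polynomial time. *COLT*.
- Goel, S., Klivans, A. and Meka, R. (2018). Learning one convolutional layer with overlapping patches. *ICML*.
- Goldman, S., Kearns, M. and Schapire, R. (1993). Exact identification of read-once formulas using fixed points of amplification functions. *SIAM J. Comput.*
- Gopalan, P., Klivans, A. and Meka, R. (2012). Learning functions of halfspaces using prefix covers. *COLT*.
- Hancock, T., Golea, M. and Marchand, M. (1994). Learning nonoverlapping perceptron networks from examples and membership queries. *Machine Learning*.
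- Horowitz, J. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.*
- Kakade, S., Kalai, A., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*.
- Kalai, A. (2004). Learning monotonic linear functions. *COLT*.
- Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM*.
- Malach, E. and Shalev-Shwartz, S. (2019). Learning Boolean circuits with neural networks. arXiv:1910.11923.
- Meka, R. and Zuckerman, D. (2013). Pseudorandom generators for polynomial threshold functions. *SIAM J. Comput.*
- O'Donnell, R. (2004). Hardness amplification within NP. *J. Comput. Syst. Sci.*
- Oymak, S. and Soltanolkotabi, M. (2018). End-to-end learning of a convolutional neural network via deep tensor decomposition. arXiv:1805.06523.
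- Poggio, T., Mhaskar, H., Rosasco, L., Miranda, B. and Liao, Q. (2017). Why and when can deep but not shallow networks avoid the curse of dimensionality: A review. *Int. J. Autom. Comput.*
- Schapire, R. (1994). Learning probabilistic read-once formulas on product distributions. *Machine Learning*.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*
- Tsirelson, B. (2004). Scaling limit, noise, stability. *Lectures on Probability Theory and Statistics*, Springer.

---

# Supplementary Material

## A Preliminaries

Recall that $\mathrm{Stab}_F(\rho)=\mathbb E[F(\beta)F(\beta')]$ for $\rho$-correlated uniform strings $\beta,\beta'$. It is nondecreasing on $[0,1]$. If $F$ is balanced, then $F(\beta)$ and $F(\beta')$ are uniform bits with correlation $\mathrm{Stab}_F(\rho)$. Hence

$$\mathrm{Stab}_{G(F,\dots,F)}=\mathrm{Stab}_G\circ\mathrm{Stab}_F. \tag{4}$$

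We use the following form of the standard SQ argument (Blum et al., 1994).

**Lemma 16.** *Let $f_s$ be a random $\pm1$-valued function satisfying (3) for some $f_0$ with values in $[-1,1]$. There is a valid oracle under which, for every $\gamma>0$, the output $h$ of an SQ algorithm, with values in $[-1,1]$, satisfies*

$$\Pr\big[\langle h,f_s\rangle\ge\|f_0\|_1+\gamma\big]\le\lambda\,(Q/\tau^2+1/\gamma^2).$$

*Proof.* Write a query as $\chi(x,y)=\chi_0(x)+y\psi(x)$, where $|\psi|\le1$. Call $\mathbb E\chi_0+\langle\psi,f_0\rangle$ its reference answer. The oracle returns this answer whenever it is within tolerance, and the exact answer otherwise.

Fix the algorithm's coins and run it on reference answers. This determines $\psi_1,\dots,\psi_Q$ and an output $h_0$, none depending on $s$. By (3) and Markov's inequality, all reference answers are valid except with probability $Q\lambda/\tau^2$, and then $h=h_0$. Likewise $\langle h_0,f_s-f_0\rangle<\gamma$ except with probability $\lambda/\gamma^2$. Finally, $\langle h_0,f_0\rangle\le\|f_0\|_1$. ∎

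## B Proof of Theoretical Results

### B.1 Proof of Proposition 1

The function $\varphi(t)=t+\frac14\cos(\pi t)$ is increasing. For a uniformly random $S\subseteq[n]$, let $\chi_S=(-1)^{\sum_{i\in S}x_i}$ and

$$f_S=\mathrm{sign}\Big(\varphi\Big(\sum_{i\in S}x_i\Big)+\sum_{i\notin S}x_i-\frac n2\Big)=\mathrm{sign}\Big(\sum_ix_i-\frac n2+\frac{\chi_S}4\Big).$$

Thus $f_S=f_0+b\chi_S$, where $f_0=\mathrm{sign}(\sum_ix_i-n/2)$ and $b=1-f_0^2$. Parseval's identity gives $\mathbb E_S\langle\psi,b\chi_S\rangle^2=2^{-n}\|b\psi\|_2^2$, so (3) holds with $\lambda=2^{-n}$.

Let $p=\mathbb Eb\ge1/(n+1)$. Error at most $p/4$ requires correlation at least $1-p/2=\|f_0\|_1+p/2$. Apply Lemma 16 with $\gamma=p/2$. ∎

### B.2 Proof of Theorem 5

#### B.2.1 Proof of Lemma 6

A node $A$ of $\mathcal B$ is either some $S_v$, or $\bigcup_{c\in J}S_c$ for a set $J$ of children of one neuron or pooling unit. Accordingly, let $T(x_A)$ be $g_v$, $\sum_{c\in J}w_cg_c$ or $\max_{c\in J}w_cg_c$.

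Since the network is a tree, $f(a,u)=\Phi_u(T(a))$, where $\Phi_u$ is the composition of the scalar maps along the path to the root. Each of these maps is monotone, in a direction independent of $u$. So the $\Phi_u$ are all nondecreasing or all nonincreasing, and $A$ is ordered. For $A=\{i\}$ take $T=x_i$ and average over $u$ to see that $\mu_{\{i\}}$ is monotone. ∎

#### B.2.2 Proof of Lemma 7

Write $x=(b,c,u)$, with $b=x_B$ and $c=x_C$. Draw $b'$ from the law of $x_B$ conditioned on $h_B=h_B(b)$, and draw $c'$ likewise. Then $(b,b')$, $(c,c')$ and $u$ are independent, $b'$ has the law of $b$, and $c'$ has the law of $c$. By independence of the blocks,

$$\mathbb E[f(b',c',u)\mid b,c]=\mathbb E[f\mid h_B,h_C].$$

By Jensen's inequality and the triangle inequality, the left side of the lemma is at most

$$\mathbb E|f(b,c,u)-f(b',c,u)|+\mathbb E|f(b',c,u)-f(b',c',u)|.$$

In the first term, $(c,u)$ has its original law and is independent of $(b,b')$. By (2) and $h_B(b)=h_B(b')$, this term equals

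$$\mathbb E|\mu_B(b)-\mu_B(b')|\le\mathbb E|\mu_B(b)-h_B(b)|+\mathbb E|h_B(b')-\mu_B(b')|=2\|h_B-\mu_B\|_1.$$

In the second term, $(b',u)$ has its original law and is independent of $(c,c')$, so the same argument applies. ∎

#### B.2.3 Proof of Lemma 8

Condition on the partition $\kappa_A$, which has at most $(K+1)^2\le4K^2$ cells. Let $M=4K^4$. A cell of probability $p>0$ receives $X\sim\mathrm{Bin}(M,p)$ examples. Given $X$, its unrounded estimate has mean squared error at most $1/(X+1)$, also when $X=0$. Moreover, $\mathbb E[1/(X+1)]\le1/(Mp)$.

Weighting by $p$ and summing over cells bounds the expected squared $L^2$ error by $4K^2/M=1/K^2$. The expected $L^1$ error is thus at most $1/K$, and rounding adds at most $1/(2K)$.

For a leaf, assume by symmetry that $\mu_A$ is nondecreasing. Sort the $K$ cut points together with an independent test point, breaking ties at random. Let $\theta_1\le\dots\le\theta_{K+1}$ be the values of $\mu_A$ at the sorted points, and put $\theta_0=0$ and $\theta_{K+2}=1$. The rank $J$ of the test point is uniform and independent of the sorted list.

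If the test point equals a cut point, its cell is a singleton and the error is zero. Otherwise $\mu_A$ lies in $[\theta_{J-1},\theta_{J+1}]$ throughout its cell. The expected error is therefore at most $\mathbb E[\theta_{J+1}-\theta_{J-1}]\le2/(K+1)$. ∎

#### B.2.4 Completing the Proof

Let $e_A=\mathbb E\|h_A-\mu_A\|_1$. Lemma 8 gives $e_A\le4/K$ at the leaves. At a node $A$ with children $B,C$, apply Lemmas 6 and 7 conditionally on the earlier training data. Together with Lemma 8, this gives $e_A\le2e_B+2e_C+2/K$. Since $\mu_{[n]}=f$,

$$\mathbb E\|h-f\|_1\le\frac4K\sum_{A\in\mathcal B}2^{\mathrm{depth}(A)}\le\frac4K\cdot2n\cdot2^Ln\le\epsilon .$$

There are fewer than $2n$ batches, and locating an example in its cell costs $O(n\log K)$ operations.

For the SQ version, use the cells $\{0\}$ and $\{1\}$ at each leaf. For a cell with probability $p$ and label mean $\theta$, query $\hat p$ and $\hat r$ within $\tau$ of $p$ and $p\theta$. Let $\hat\theta$ be $\hat r/\hat p$ clipped to $[0,1]$, or $0$ if $\hat p\le0$. If $\hat p>0$, then $\hat p|\hat\theta-\theta|\le|\hat r-\hat p\theta|\le2\tau$. In both cases $p|\hat\theta-\theta|\le3\tau$. The $L^1$ error before rounding is at most $12K^2\tau=1/K$, as required. ∎

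### B.3 Proof of Theorem 9

#### B.3.1 Proof of Lemma 11

We construct a real-valued walk

$$\xi_0=0,\qquad\xi_t=\xi_{t-1}+\alpha_t(\xi_{t-1})\,\beta_t,$$

whose states are its reachable values. A step is separated if the intervals $[z-|\alpha_t(z)|,\,z+|\alpha_t(z)|]$ of consecutive states each end no later than the next begins. Since the bits are independent and centered, the final value $\xi$ satisfies

$$\mathbb E[\xi\beta_t]=\mathbb E\,\alpha_t(\xi_{t-1}). \tag{5}$$

The first step is $\xi_1=\delta\beta_1$, where $\delta=(3/4)^k$. All later steps are of two kinds, with $\alpha=0$ at unlisted states:

- $\mathrm{Split}(r)$ has $\alpha(r)=r$ and $\alpha(-r)=-r$.
- $\mathrm{Cross}(r,R)$ has $\alpha(0)=r$ and $\alpha(R)=\alpha(-R)=-r$.

In both cases $|\alpha|$ is even, so the law of the walk is always symmetric. Hence (5) vanishes for every Split. It vanishes for a Cross whenever $\Pr[\xi_{t-1}=0]=\Pr[|\xi_{t-1}|=R]$.

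The second step is $\mathrm{Split}(\delta)$, after which $|\xi_2|$ is uniform on $\{0,2\delta\}$.

*Growth.* If $|\xi_t|$ is uniform on $\{0,3r\}$, a growth round consists of the following three steps.

| Step | Values of $\lvert\xi_t\rvert$ afterwards | Probabilities |
|---|---|---|
| $\mathrm{Cross}(r,3r)$ | $r,\ 2r,\ 4r$ | $1/2,\ 1/4,\ 1/4$ |
| $\mathrm{Split}(r)$ | $0,\ 2r,\ 4r$ | $1/4,\ 1/2,\ 1/4$ |
| $\mathrm{Split}(2r)$ | $0,\ 4r$ | $1/2,\ 1/2$ |

The round reproduces the law at $4/3$ times the scale. After $k$ rounds, $|\xi_t|$ is uniform on $\{0,2\}$.

*Absorption.* If $|\xi_t|$ takes the values $0,2,3$ with probabilities $p/2,\,p/2,\,1-p$, an absorption round consists of the following two steps.

| Step | Values of $\lvert\xi_t\rvert$ afterwards | Probabilities |
|---|---|---|
| $\mathrm{Cross}(1,2)$ | $1,\ 3$ | $3p/4,\ 1-3p/4$ |
| $\mathrm{Split}(1)$ | $0,\ 2,\ 3$ | $3p/8,\ 3p/8,\ 1-3p/4$ |

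Starting from $p=1$, perform $k$ rounds and omit the last Split. Then $|\xi|\in\{1,3\}$ and $\Pr[|\xi|=1]=\delta$. Output $G=\mathrm{sign}(\xi)$, which is balanced.

The length is $2+3k+(2k-1)=5k+1$. The tables show that there are at most six states at any time and that every step satisfies the interval condition. Applying the nondecreasing map $\mathrm{sign}$ preserves separation of the last step.

Every Cross is applied with equal masses at $0$ and $\{\pm R\}$. By (5), the degree-one part of $\xi$ is therefore exactly $\delta\beta_1$. Also $\|G-\xi/3\|_2=\frac23\sqrt\delta$. So the degree-one part of $G$ has norm at most $\delta/3+\frac23\sqrt\delta\le\sqrt\delta$. ∎

#### B.3.2 Proof of Lemma 12

Let $M_t$ be the transitions of $G$. While reading block $t$, use states $(z,\zeta)$, where $z$ is the state of $G$ before step $t$ and $\zeta$ is the current state of $F$. Order the pairs first by $z$. For equal $z$, use the order of $F$ if $M_t(z,1)\ge M_t(z,-1)$, and its reverse otherwise.

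Each bit updates $\zeta$ and leaves $z$ fixed. This step is separated. Pairs with different $z$ keep their order. Pairs with equal $z$ inherit separation from $F$, since the condition is invariant under reversing all orders.

At the end of the block, $\zeta\in\{\pm1\}$ is the value of $F$, and we apply $(z,\zeta)\mapsto M_t(z,\zeta)$. This map is nondecreasing: for equal $z$ by the choice of orientation, and for different $z$ because $G$ is separated. Composing it with the last step of the block thus preserves separation. ∎

#### B.3.3 Proof of Lemma 13

Let $D$ be the width. Identify each state set, in order, with an initial segment of $\{0,1/D,\dots,(D-1)/D\}$. For integers $0\le U\le t(q-1)$ and states $z\in Z_{t-1}$, define

$$\varphi_t(U+z)=U+M_t\big(z,\,s_t(U\bmod q)\big).$$

For fixed $U$, the right side is nondecreasing in $z$ and lies in $[U,U+1)$. Thus $\varphi_t$ is nondecreasing on its finite domain, and it extends to a nondecreasing function on $\mathbb R$.

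Let $g_0=0$ and $g_t=\varphi_t(g_{t-1}+u_t)$. This is a neuron with weight $1$ on the previous neuron and weights $1,2,\dots,2^{m-1}$ on block $t$. By induction, $g_t=U_t+z_t$, where $z_t$ is the state of the program on $s_1(v_1),\dots,s_t(v_t)$. Hence $a+bF_s$ is a nondecreasing function of $g_N$, which we absorb into the last activation.

Finally,

$$U_N-N(q-1)/2=\sum_{t\le N/2}u_t-\sum_{t>N/2}(q-1-u_t).$$

This is a difference of two independent, identically distributed variables with at most $Nq$ values. It is symmetric, so $\mathbb Ea=0$. By Cauchy–Schwarz, it vanishes with probability at least $1/(Nq)$. ∎

#### B.3.4 Proof of Lemma 14

Let $H$ be recursive majority of height $\ell$, and index the copies by $i$. For each input $x$, expand the Boolean function of $\eta\in\{\pm1\}^{3^\ell}$ given by

$$H\big((a_i+b_i\eta_i)_i\big)=\sum_Ic_I(x)\prod_{i\in I}\eta_i .$$

Parseval's identity gives $\sum_Ic_I(x)^2=1$. Set $f_0=c_\emptyset$ and $F_I(x)=\prod_{i\in I}F_{s^i}(x^i)$. Then $f_s-f_0=\sum_{I\ne\emptyset}c_IF_I$.

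*The norm of $f_0$.* The function $f_0$ is the multilinear extension of $H$ evaluated at $(a_i)_i$. The $a_i$ are independent and centered, with second moment $1-p$, where $p=\mathbb Eb\ge1/(Nq)$. Therefore $\|f_0\|_2^2=\mathrm{Stab}_H(1-p)$.

By (4), $\mathrm{Stab}_H$ is the $\ell$-fold iterate of $\rho\mapsto(3\rho+\rho^3)/4$. For $\rho\ge1/2$, this map multiplies $1-\rho$ by $(4+\rho+\rho^2)/4\ge19/16$. For $\rho\le1/2$, it multiplies $\rho$ by at most $13/16$. So some $\ell=O(\log(Nq))$ gives $\|f_0\|_1\le\|f_0\|_2\le0.1$.

*The second moment.* Consider first one copy. The vector $v=(v_1,\dots,v_N)$ is a bijective function of its input bits, and hence uniform. Independence of the table entries gives $\mathbb E_sF_s(x)=\hat F(\emptyset)=0$ and

$$\Gamma(x,x'):=\mathbb E_s[F_s(x)F_s(x')]=\sum_S\hat F(S)^2\,\mathbf 1[v_S=v'_S].$$

The integral operator with kernel $\mathbf 1[v_S=v'_S]$ is $q^{-|S|}$ times conditional expectation given $v_S$. So the operator with kernel $\Gamma$ has norm at most $\mathrm{Stab}_F(1/q)\le\lambda$.

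For several copies, $\mathbb E_s[F_I(x)F_{I'}(x')]$ vanishes if $I\ne I'$. For $I=I'$ it equals $\prod_{i\in I}\Gamma(x^i,x'^i)$, a kernel of operator norm at most $\lambda^{|I|}$. Consequently,

$$\mathbb E_s\langle\psi,f_s-f_0\rangle^2=\sum_{I\ne\emptyset}\mathbb E_s\langle\psi c_I,F_I\rangle^2\le\lambda\sum_I\|\psi c_I\|_2^2=\lambda\|\psi\|_2^2 .\qquad∎$$

#### B.3.5 Proof of Lemma 15

Let $R=Nq+3$. In the network for $f_s$, including the majority gates, all pre-activations and outputs lie in the grid $\frac1D\mathbb Z\cap[-R,R]$. Each pre-activation is a sum of weighted input bits and at most three gate outputs with unit weights. Extend each activation $\varphi$ to a nondecreasing map from the whole grid to $[-R,R]$.

Choose an integer $J=O(\log(RD))$ with $2^J\ge12D(R+1)$. Interpolate $\varphi$ by a continuous function that is constant except for one ramp of slope $2^J-2^{-J}$ in the middle third of each gap where $\varphi$ jumps. The ramps fit because each jump is at most $2R$. Add $2^{-J}t$ and call the result $\tilde\varphi(t)$. For every grid point $t$,

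$$|t'-t|\le\frac1{4D}\quad\Longrightarrow\quad|\tilde\varphi(t')-\varphi(t)|\le\frac1{12D}.$$

Replace every $\varphi$ by $\tilde\varphi$. By induction, every output changes by at most $1/(12D)$ and every pre-activation by at most $1/(4D)$. The sign of the root is therefore still $f_s$.

The function $\tilde\varphi$ is strictly increasing and piecewise linear. It has at most $4RD$ breakpoints, each with slope ratio $2^{\pm2J}$. The increasing maps $t\mapsto\sigma(t-c)$ and $t\mapsto-\sigma(c-t)$ have one breakpoint, at $c$, with ratios $2$ and $1/2$ respectively.

Start from the identity. For each breakpoint of $\tilde\varphi$, compose with $2J$ maps of the appropriate kind, always placing $c$ at the current image of that breakpoint. The result has the same breakpoints and ratios as $\tilde\varphi$, so it equals $\tilde\varphi$ after a final affine map. Signs and affine maps are absorbed into the weight and bias of the next neuron. At the root we use one more neuron, since $\sigma$ preserves signs.

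Finally, pad each chain to exactly $8RDJ$ neurons using breakpoints outside $[-R-1,R+1]$. The tree is then independent of $s$ and has $(NqD)^{O(1)}$ nodes. ∎

#### B.3.6 Completing the Proof

Take $G$ from Lemma 11 with $k=m2^{d+1}+1$, and let $F$ be its $d$-fold composition. By Lemma 12, $F$ has a separated program of even length $(5k+1)^d=N$ and width at most $6^d\le N$. It is balanced.

Put $\lambda=q^{-2^{d-1}}$. Since $(3/4)^4\le1/2$, we have $(3/4)^k\le\lambda$, and hence

$$\mathrm{Stab}_G(\rho)\le\lambda\rho+\rho^2\qquad(0\le\rho\le1).$$

Let $\rho_j=\frac12(2/q)^{2^j}$, so that $\rho_0=1/q$ and $\rho_{j+1}=2\rho_j^2$. For $j<d$ we have $\rho_j\ge q^{-2^j}\ge\lambda$, and thus $\mathrm{Stab}_G(\rho_j)\le\rho_{j+1}$. By (4) and $q\ge4$,

$$\mathrm{Stab}_F(1/q)\le\rho_d\le(q^{-1/2})^{2^d}=\lambda.$$

Lemmas 13 and 14 now give networks $f_s$ satisfying (3). They have depth $N+\ell=O(N)$ and $O(3^\ell Nm)=(Nq)^{O(1)}$ nodes. Error $0.4$ requires correlation at least $0.2\ge\|f_0\|_1+0.1$, so Lemma 16 with $\gamma=0.1$ gives the probability bound. Lemma 15 gives the leaky-ReLU representation. ∎

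### B.4 Proof of Theorem 3

Regime I is Theorem 5. For Regime II, let $C$ be an absolute constant such that both trees in Theorem 9 have at most $(Nq)^C$ nodes. We pad to exactly $n$ inputs using zero weights. By Theorem 9, success with probability $1/2$ requires

$$Q/\tau^2\ge\tfrac12\,q^{2^{d-1}}-100 .$$

For fixed $d$, take $m=\lfloor\log n/(2C)\rfloor$. Then $N=O_d(\log^dn)$, so $N\le q$ and $(Nq)^C\le n$ for large $n$. The bound becomes $n^{\Omega(2^d)}$.

For unrestricted depth, take $m=2$. Then $(Nq)^C=2^{O(d^2)}$, which is at most $n$ for some $d=\Omega(\sqrt{\log n})$. The bound becomes $\frac12\,2^{2^d}-100=2^{2^{\Omega(\sqrt{\log n})}}$. ∎
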